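# Interpolated observations and the penalty threshold of profile empirical likelihood variable selection in partially linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the profile penalized empirical likelihood selector for partially linear quantile regression with responses missing at random. The number $L$ of spline basis functions may range from any power of $n$ to $o(n/\log^3 n)$. We assume a fixed number of continuous covariates with exponential tails and a Lipschitz error density. We show that the observations interpolated by the pilot fit give the plug-in score a direction-dependent jump of order $L/n$. For conditionally centered covariates and penalties below an explicit multiple of $L/n$, the penalized estimator equals the unpenalized one with probability tending to one. For elliptical covariates independent of the other variables, errors with finite Fisher information and $L\gg\sqrt n$, we find the limiting probability of correct selection and the exact critical penalty. Giving the interpolated observations their regression rank scores removes the jump. In the centered location model, the corrected selector is consistent for vanishing penalties that dominate $n^{-1/2}$.

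Keywords: Quantile regression, Partially linear model, Variable selection, Penalized empirical likelihood, Regression rank scores.

2020 AMS Classification: 62G08, 62G20

## 1. Introduction

A regression quantile passes exactly through as many observations as it has parameters (Koenker and Bassett [1]). This paper studies what that fact does to variable selection in the partially linear model

$$Y_i=X_i^T\beta_0+\theta(U_i)+\varepsilon_i,\qquad P(\varepsilon_i\le 0\mid X_i,U_i)=\tau,\qquad i=1,\dots,n. \tag{1.1}$$

The observations are i.i.d., $U_i\in[0,1]$, and the dimension $p$ of $X_i$ is fixed. The response is observed when $\delta_i=1$ and is missing at random: $\delta_i$ is independent of $Y_i$ given $(X_i,U_i)$. The first $d<p$ coordinates of $\beta_0$ are nonzero and the others are zero.

Tang and Zhao [2] select variables in (1.1) by plugging a spline estimate of $\theta$ into the quantile score, subtracting the derivative of the SCAD penalty [3], and maximizing the resulting empirical likelihood. Their theory has $K=o(\sqrt n)$ knots. Their Table 4 shows that the selector keeps more and more irrelevant variables as $K$ grows, which they attribute to a poor estimate of $\theta$. We ask what causes a failure with many knots, exactly when it occurs, and whether it can be cured without changing the estimate of $\theta$.

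Earlier results do not answer these questions. The expansions for smooth spline bases in Chao et al. [4] and Cattaneo et al. [5] need $K^2/n\to0$, up to logarithms. Cattaneo, Jansson and Ma [6] find a bias in two-step estimators with $O(\sqrt n)$ first-step regressors. Their first step is least squares and their second step is differentiable; they leave nondifferentiable second steps open. Chiang and Wu [7] and Arellano et al. [8] go past the $\sqrt n$ barrier for fixed effects quantile regression. They obtain a bias of the jointly estimated slope, which vanishes when errors and regressors are independent.

We find a different effect, which persists under independence. With $L$ basis functions, the pilot fit has $L+p$ zero residuals. An arbitrarily small change of $\beta$ gives all of them signs determined by the covariates. The score therefore jumps, and the jump acts as a penalty of size $L/n$ that pulls toward the *unpenalized* estimator. We compute the jump for $n^c\le L=o(n/\log^3n)$, allowing heteroscedastic errors and covariates that depend on $U$. For conditionally centered covariates it produces a regime in which no variable is ever removed. For independent elliptical covariates and $L\gg\sqrt n$, we obtain the exact transition to consistent selection.

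The main technical step is a law of large numbers for the covariates of the interpolated observations. Knight [9] found the limit law of these covariates in fixed dimension. Our proof uses the change of variables behind the finite-sample density in [1], and the squared determinant weight that appears in [9]. A volume argument makes these tools work when the dimension is nearly $n$. Our correction uses the regression rank scores of Gutenbrunner and Jurečková [10], which Gibbs et al. [11] use to correct overfitting in quantile prediction.

Section 2 treats the selector of [2], and Section 3 the corrected selector. Section 4 evaluates the thresholds in two designs. Section 5 contains the conditions and the proofs.

## 2. Variable selection via profile penalized empirical likelihood

Let $W(u)$ be the vector of normalized B-splines of degree $M\ge1$ with $K$ equally spaced interior knots. Put $L=K+M+1$, $\kappa=L/n$, $W_i=W(U_i)$, $\psi(e)=\tau-I(e\le0)$ and $\rho_\tau(e)=e\psi(e)$. The pilot $(\tilde\beta,\tilde\gamma)$ minimizes

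$$\sum_{i=1}^n\delta_i\rho_\tau(Y_i-X_i^T\beta-W_i^T\gamma),$$

and $\tilde\theta=W^T\tilde\gamma$. This is the usual reading of equation (2.4) of [2], which need not have an exact root.

Let $b_\lambda(\beta)$ have coordinates $p'_{\lambda_k}(|\beta_k|)\,\mathrm{sgn}(\beta_k)$, with $\mathrm{sgn}(0)=0$. The SCAD derivative $p'_\lambda$ takes values in $[0,\lambda]$, equals $\lambda$ on $(0,\lambda]$, and vanishes beyond a fixed multiple of $\lambda$. The $\lambda_k$ may depend on the data, and we always assume $\max_k\lambda_k\to_p0$. Following [2], define

$$\eta_i(\beta)=\delta_iX_i\psi\{Y_i-X_i^T\beta-\tilde\theta(U_i)\}-b_\lambda(\beta), \tag{2.1}$$

$$R(\beta)=-2\sup\Big\{\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_i\eta_i(\beta)=0\Big\}. \tag{2.2}$$

Since $R$ is discontinuous, $\hat\beta$ denotes any point with $R(\hat\beta)\le\inf R+1/n$. We say that it *selects correctly* if its support is $\{1,\dots,d\}$.

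Conditions C1–C6 are stated in Section 5. C1–C3 are the growth, density and tail conditions. C4 says that $X$ is conditionally centered. C5 is the location model with finite Fisher information. C6 says that $X$ is elliptical and independent of $(U,\delta,\varepsilon)$.

Let $f(e|x,u)$ be the conditional density of $\varepsilon$, and let $q(x|u)$ be the density of $X$ given $U=u$ and $\delta=1$. Put

$$D=E\{\delta f(0|X,U)XX^T\},\qquad V=\tau(1-\tau)E(\delta XX^T),\qquad \|x\|^2=x^TV^{-1}x,$$

and let $|\cdot|$ be the Euclidean norm. Let $\mu_u$ be the law with density proportional to $q(x|u)f(0|x,u)$, and let $X^*$ have law $\int_0^1\mu_u\,du$. Define

$$\zeta(v)=-E\{X^*I(v^TX^*<0)\}.$$

For $v\neq0$ this depends only on the direction of $v$, while $\zeta(0)=0$. Our first theorem describes the plug-in score $S(\beta)=n^{-1}\sum_i\eta_i(\beta)+b_\lambda(\beta)$.

**2.1. Theorem.** *Suppose that C1–C3 hold. For every $\epsilon_n\to0$, uniformly in $|v|\le\epsilon_n$,*

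$$S(\tilde\beta+v)=S(\tilde\beta)-Dv-\kappa\zeta(v)+o_p(\kappa+|v|).$$

*Moreover $S(\tilde\beta)=O_p(\kappa)$, and $S(\tilde\beta)=o_p(\kappa)$ if C4 also holds.*

Under C4, $\zeta$ is odd and $v^T\zeta(v)=\frac12E|v^TX^*|$. To first order, the score is zero at the pilot and has norm at least $\kappa\varrho$ at every nearby point, where

$$\varrho=\min_{v\ne0}\frac{E|v^TX^*|}{2(v^TVv)^{1/2}}>0 .$$

A small penalty cannot bridge this gap. Put $\Lambda_n=\max\{\|x\|:x_k=0\ (k\le d),\ |x_k|\le\lambda_k\ (k>d)\}$.

**2.2. Theorem.** *Suppose that C1–C4 hold and $P(\Lambda_n\le c_0\varrho L/n)\to1$ for some $c_0<1/2$. Then, with probability tending to one, $\hat\beta=\tilde\beta$ and no coordinate of $\hat\beta$ is zero.*

**2.3. Theorem.** *Suppose that C1–C5 hold and $\min_{k>d}\lambda_k/(n^{-1/2}+L/n)\to_p\infty$. Then $\hat\beta$ selects correctly with probability tending to one.*

When $L\gg\sqrt n$, these two theorems place the transition at penalties of order $L/n$. We now compute it under C6, where $X=\Sigma^{1/2}X_0$ with $X_0$ spherical. Let $m=E|X_{01}|$. We take

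$$\lambda_k=\lambda|\tilde\beta_k|^{-\nu},\qquad \nu\ge0. \tag{2.3}$$

Here $\nu=0$ is a common penalty, and $\nu=1$ is the adaptive choice of [2], with absolute values.

For $G=(G_k)_{k>d}$ with nonzero coordinates and $w\in\mathbb R^p$, let $s=s(G,w)$ have $s_k=0$ for $k\le d$ and $s_k=|G_k|^{-\nu}\mathrm{sgn}(G_k+w_k)$ for $k>d$. Define

$$\Phi(G,w)=\frac{-w^Ts}{(w^T\Sigma w)^{1/2}\,s^T\Sigma^{-1}s},\qquad \Gamma(G)=\sup\{\Phi(G,w):w\ne0,\ s\ne0\}.$$

**2.4. Theorem.** *Suppose that C1–C6 and (2.3) hold, $L/\sqrt n\to\infty$, and $\lambda n^{1+\nu/2}/L\to\omega\in(0,\infty)$. Let $G$ consist of the last $p-d$ coordinates of a $N(0,D^{-1}VD^{-1})$ vector, and let $P_n$ be the probability of correct selection. Then*

$$P\{m\Gamma(G)<\omega\}\le\liminf P_n\le\limsup P_n\le P\{m\Gamma(G)\le\omega\}. \tag{2.4}$$

*Furthermore:*

*(i) If $\nu=0$, then $P_n\to1$ for $\omega>\omega^*$ and $\limsup P_n<1$ for $\omega<\omega^*$. Here*

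$$\omega^*=m\big/\min_\sigma(\sigma^T\Sigma^{-1}\sigma)^{1/2},$$

*and $\sigma$ ranges over the nonzero vectors of $\{0\}^d\times\{-1,0,1\}^{p-d}$.*

*(ii) If $\nu>0$, the two bounds in (2.4) agree and are less than one.*

*(iii) If $\Sigma=I$, then $\Gamma(G)=\max_k|G_k|^{1+\nu}/|G|$.*

**2.5. Remark.** The constant $\omega^*$ does not depend on $\tau$, the error law, the response rate or the spline degree. The constant $1/2$ in Theorem 2.2 cannot be increased, as shown after the proof of Theorem 2.4.

The jump also changes the likelihood ratio at the true value.

**2.6. Theorem.** *Suppose that C1–C5 hold and $L/\sqrt n\to\ell\in[0,\infty)$. With $\xi\sim N(0,V)$,*

$$R(\beta_0)\to_d\|\xi+\ell\,\zeta(D^{-1}\xi)\|^2 .$$

*The limit is $\chi^2_p$ if and only if $\ell=0$. Under C6 it is $(\chi_p+\ell\varrho)^2$, with $\varrho=m/[2\{\tau(1-\tau)P(\delta=1)\}^{1/2}]$.*

## 3. Variable selection via rank score corrected empirical likelihood

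Let $r_i$ be the pilot residuals, $\hat H=\{i:\delta_i=1,\ r_i=0\}$ and $Z_i=(X_i^T,W_i^T)^T$. The dual solution of the pilot problem satisfies

$$\sum_i\delta_ia_iZ_i=0,\qquad a_i=\psi(r_i)\ \ (i\notin\hat H),\qquad a_i\in[\tau-1,\tau]\ \ (i\in\hat H). \tag{3.1}$$

The numbers $a_i+1-\tau$ are the regression rank scores, and the linear program that computes the pilot also returns them. Set

$$\eta_i^*(\beta)=a_iX_i-b_\lambda(\beta)\ \ (i\in\hat H),\qquad \eta_i^*(\beta)=\eta_i(\beta)\ \ (i\notin\hat H).$$

Define $R^*$ and $\hat\beta^*$ from the $\eta_i^*$ as in Section 2. The estimate $\tilde\theta$ is unchanged, and only $L+p$ terms are altered.

**3.1. Theorem.** *Suppose that C1–C3 hold and $\tilde\beta-\beta_0=O_p(u_n)$, where $n^{-1/2}\le u_n=o(1/\log n)$. If $\min_{k>d}\lambda_k/u_n\to_p\infty$, then $\hat\beta^*$ selects correctly with probability tending to one, and $\hat\beta^*-\beta_0=O_p(u_n)$.*

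**3.2. Theorem.** *Suppose that C1–C5 hold. Then $R^*(\beta_0)\to_d\chi^2_p$. If $\sqrt n\min_{k>d}\lambda_k\to_p\infty$, then $\hat\beta^*$ selects correctly with probability tending to one, and*

$$\sqrt n(\hat\beta^*_k-\beta_{0k})_{k\le d}\to_dN\{0,(D_1^TV^{-1}D_1)^{-1}\},$$

*where $D_1$ consists of the first $d$ columns of $D$.*

This covariance is the optimal one for the $p$ moment conditions when both $\theta$ and the support are known. Under C1–C5 and $n^{-1/2}\ll\lambda\ll L/n$, a common penalty $\lambda$ makes the original selector keep every variable, while the corrected one finds the true model. The failure therefore comes from the interpolated observations and not from the accuracy of $\tilde\theta$.

## 4. Numerical values of the thresholds

The values below come from the limit formulas; no simulation is involved.

Consider the covariate design of [2]: $p=10$, $d=4$, and $X$ normal with $\Sigma_{jk}=0.5^{|j-k|}$. We take normal errors and $X$ independent of $(U,\delta,\varepsilon)$. Then $m=\sqrt{2/\pi}$, and for the vectors $\sigma$ in Theorem 2.4,

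$$\sigma^T\Sigma^{-1}\sigma=\tfrac43\sum_{k\ge5}(\sigma_k-\tfrac12\sigma_{k-1})^2 .$$

Its minimum is $4/3$ and its maximum is $49/3$. Take a common penalty $\lambda=\omega L/n$ with $L\gg\sqrt n$. The selector returns the pilot when $\omega<m\sqrt3/28\approx0.049$. The critical value for consistency is $\omega^*=\sqrt{3/(2\pi)}\approx0.691$.

With $\tau=0.5$ and response rate $0.8$, we have $\varrho\approx0.892$. If $L/\sqrt n\to1$, the nominal 95% region based on $R$ has limiting coverage about 68%. At $n=200$, this ratio corresponds to about ten interior knots for cubic splines.

For independent standard normal covariates, $p-d=2$ and $\nu=0$, Theorem 2.4(iii) gives

$$\lim P_n=1-\frac4\pi\arccos\frac{\omega}{m},\qquad m/\sqrt2\le\omega\le m .$$

These results agree in direction with Table 4 of [2]. They concern global minimizers with prescribed penalty levels. We do not analyze BIC tuning, a particular algorithm, or the double penalized method of [2].

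## 5. Proofs of Theorems

The letters $c,C$ denote positive constants that may change from line to line. We use the following conditions.

**C1.** $\theta$ is Hölder continuous with some positive exponent. Also $K\ge n^c$ for large $n$, and $K\log^3n/n\to0$.

**C2.** $P(\delta=1)>0$. Given $\delta=1$, $U$ has a density bounded away from zero and infinity on $[0,1]$. The density $q(x|u)$ is continuous in $u$, and $q(x|u)\le Ce^{-c|x|}$.

**C3.** $f(e|x,u)$ is Lipschitz in $e$, uniformly in $(x,u)$. Also $f(0|x,u)$ is continuous in $u$ and bounded away from zero.

**C4.** $\int xf(0|x,u)q(x|u)\,dx=0$ for all $u$.

**C5.** $f(e|x,u)=f(e|u)$, and $\int f'(e|u)^2/f(e|u)\,de$ is bounded in $u$.

**C6.** $X$ is independent of $(U,\delta,\varepsilon)$, and $X=\Sigma^{1/2}X_0$ with $X_0$ spherically symmetric and $EX_0X_0^T=I$.

C4 is a conditional version of the centering assumed in [2]. It says that the population score has zero derivative with respect to $\theta$, and it follows from C6.

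C1–C3 are assumed throughout this section. Indices range over the complete cases, except in sums of functions of $\eta_i$. Given all $\delta_i$ and $U_i$, the pairs $(X_i,\varepsilon_i)$ are independent with densities $q(x|U_i)f(e|x,U_i)$. Also $\max_i|X_i|=O_p(\log n)$.

With probability tending to one, every knot interval contains at least $M+p+2$ complete cases, and we work on this event. A subscript $H$ selects the rows indexed by $H$.

**5.1. Lemma.** *Almost surely the pilot is unique, $\tilde\beta$ has no zero coordinate, $|\hat H|=L+p$, $Z_{\hat H}$ is nonsingular, and $\tau-1<a_i<\tau$ on $\hat H$. Any $k$ consecutive knot intervals contain at most $k+M+p$ of the points $U_i$, $i\in\hat H$.*

*Proof.* The $W_i$ span $\mathbb R^L$. Suppose $|H|=L+p$ and $W_H$ has rank $L$. Let the columns of $N_H$ be an orthonormal basis of $\ker W_H^T$. Then

$$|\det Z_H|=(\det W_H^TW_H)^{1/2}\,|\det(X_H^TN_H)|, \tag{5.1}$$

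which is almost surely nonzero.

By [1, Section 3], some minimizer has the form $Z_H^{-1}Y_H$. Almost surely, no vector of this form has a zero coordinate or a zero residual outside $H$. Such a vector is a minimizer exactly when

$$\alpha=-(Z_H^T)^{-1}\sum_{j\notin H}Z_j\psi_j\in[\tau-1,\tau]^H,$$

where $\psi_j$ is the score of its $j$th residual. It is the unique minimizer when $\alpha$ lies in the open cube. The counting bound holds because the rows in question are linearly independent and lie in a space of dimension $k+M+p$.

It remains to exclude the boundary of the cube. Fix $H$, $i\in H$ and the values $\psi_j$. Condition on the covariates in $H$ and on the knot interval of each $U_j$. Then

$$\alpha_i=-\sum_{j\notin H}\psi_j\{X_j^Tb+s(U_j)\},$$

where the function $x^Tb+s(u)$, with $s$ a spline, equals one at observation $i$ and zero on the rest of $H$. The summands are independent.

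If $b\ne0$, every summand is atomless. If $b=0$, then $s$ is continuous and nonconstant, so it is a nonconstant polynomial on some knot interval. That interval contains an observation outside $H$, whose summand is atomless. Hence $\alpha_i$ is atomless. □

Write $\Delta_i=\varepsilon_i-r_i$ and $e_i=\tilde\theta(U_i)-\theta(U_i)$.

**5.2. Lemma.** *We have*

$$\tilde\beta-\beta_0=o_p(1/\log n),\qquad \sum_i|\Delta_i|=o_p(n),\qquad \sum_{i\in\hat H}|e_i|=o_p(L/\log n).$$

*The second bound also holds for any spline fit computed with $\beta$ fixed at $\beta_0$.*

*Proof.* Choose $\gamma_0$ with $\sup|\theta-W^T\gamma_0|=O(n^{-c})$, and put $N(b,g)=|b|+\|g\|_1/L$. By C2, every unit projection of $X$ has a bounded conditional density, so $E\delta|X^Tb+W^Tg|\ge c|b|$. B-splines satisfy $\int_0^1|W^Tg|\ge c\|g\|_1/L$ [12, Chapter 5]. With the triangle inequality, these give $E\delta|X^Tb+W^Tg|\ge cN(b,g)$.

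Let

$$F(b,g)=n^{-1}\sum_i\{\rho_\tau(\varepsilon_i-X_i^Tb-W_i^Tg)-\rho_\tau(\varepsilon_i)\}.$$

By C3, $E\{\rho_\tau(\varepsilon-z)-\rho_\tau(\varepsilon)\mid X,U\}\ge c(\sqrt{1+z^2}-1)$. Jensen's inequality gives $EF\ge ct^2$ when $N=t\le1$.

Let $\sigma_i$ be independent random signs. Symmetrization, the contraction inequality [13, Theorem 4.12] and Bernstein's inequality give

$$E\sup_{N\le t}|F-EF|\le\frac{Ct}{n}E\Big\{\Big|\sum_i\sigma_iX_i\Big|+L\Big\|\sum_i\sigma_iW_i\Big\|_\infty\Big\}\le Ct\Big(\frac{L\log n}{n}\Big)^{1/2}.$$

For $t=\epsilon/\log n$, both this bound and the approximation error are $o(t^2)$. By convexity, $N(\tilde\beta-\beta_0,\tilde\gamma-\gamma_0)=o_p(1/\log n)$. The same argument applies with $b$ fixed at zero.

Finally, $\|\sum_iW_i\|_\infty=O_p(n/L)$, and $\|\sum_{i\in\hat H}W_i\|_\infty\le C$ by Lemma 5.1. The stated bounds follow. □

The next lemma is the main step.

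**5.3. Lemma.** *If $\phi$ is measurable and $|\phi(x)|\le1+|x|$, then*

$$L^{-1}\sum_{i\in\hat H}\phi(X_i)\to_pE\phi(X^*).$$

*Under C4, also $L^{-1}\sum_{i\in\hat H}a_iX_i\to_p0$.*

*Proof.* By equivariance, take $\beta_0=0$. Let $\mu_{u,e,b}$ have density proportional to $q(x|u)f(e+x^Tb|x,u)$. By C2 and C3, there is $e_0>0$ such that for $|e|,|b|\le e_0$ this density is at most $Ce^{-c|x|}$. Its covariance matrix is then at least $cI$, and

$$|\mu_{u,e,b}\phi-\mu_u\phi|\le C(|e|+|b|). \tag{5.2}$$

Put $H'=\{i\in\hat H:|e_i|\le e_0\}$ and $\bar\phi_i=\phi(X_i)-\mu_{U_i,e_i,\tilde\beta}\phi$. We claim that

$$\Big|\sum_{i\in H'}\bar\phi_i\Big|+\Big|\sum_{i\in H'}a_i\bar\phi_i\Big|=o_p(L). \tag{5.3}$$

Grant this for now. By Lemma 5.2, $|\hat H\setminus H'|=o_p(L/\log n)$. Together with (5.2), this gives

$$\sum_{i\in\hat H}\alpha_i\{\phi(X_i)-\mu_{U_i}\phi\}=o_p(L)$$

both for $\alpha_i=1$ and for $\alpha_i=a_i$. By Lemma 5.1, the first $k$ knot intervals contain $k+O(1)$ points of $\hat H$, so these points are asymptotically uniform. The function $u\mapsto\mu_u\phi$ is continuous, and under C4 it vanishes when $\phi$ is a coordinate. Both assertions follow.

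We prove (5.3) conditionally on all $\delta_i$ and $U_i$.

*Step 1: removing one observation.* Fix an index $j$ and $s\in\{\tau-1,\tau\}$. Let $H$ range over the sets of size $L+p$ that omit $j$ and for which $W_H$ has rank $L$. Let $(b_H,g_H)$ be the fit through $H$, with residuals $r_i^H$. Let $\mathcal J$ be the set of indices outside $H\cup\{j\}$. Define

$$\mathcal A_H=\Big\{\alpha\in(\tau-1,\tau)^H:\ W_H^T\alpha+\sum_{i\in\mathcal J}W_i\psi(r_i^H)+sW_j=0\Big\},$$

$$\mathcal P_H=\Big\{X_H^T\alpha+\sum_{i\in\mathcal J}X_i\psi(r_i^H):\ \alpha\in\mathcal A_H\Big\}\subset\mathbb R^p .$$

If $\hat H=H$ and $\psi(r_j)=s$, then $a_H\in\mathcal A_H$ and $-sX_j\in\mathcal P_H$.

Fix $\epsilon>0$. Let $B_H$ be the event that $|b_H|\le e_0$ and $|\sum_{i\in H'}\alpha_i\bar\phi_i|>\epsilon L$ for some $\alpha\in\mathcal A_H\cup\{(1,\dots,1)\}$. Here $H'$ and $\bar\phi_i$ are computed from $(b_H,g_H)$.

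Neither $B_H$ nor $\mathcal P_H$ involves $(X_j,Y_j)$, and $X_j$ has a bounded density. Also, some complete case always lies outside $\hat H$. Hence the probability that $|\tilde\beta|\le e_0$ and one of the two terms in (5.3) exceeds $\epsilon L$ is at most

$$C\sum_{j,s}\sum_HE\{I(B_H)\,\mathrm{vol}(\mathcal P_H)\}. \tag{5.4}$$

*Step 2: the sets $\mathcal P_H$ are disjoint.* Let $z\in\mathcal P_H$ correspond to $\alpha$, and put $\alpha_i=\psi(r_i^H)$ for $i\in\mathcal J$. With $t_i=Y_i-X_i^Tb-W_i^Tg$, the function

$$(b,g)\mapsto\sum_{i\ne j}\rho_\tau(t_i)-sW_j^Tg+z^Tb$$

equals a constant plus $\sum_{i\ne j}\{\rho_\tau(t_i)-\alpha_it_i\}$. Each term of this sum is nonnegative and vanishes at $(b_H,g_H)$. For $i\in H$, it vanishes only if $t_i=0$. So $(b_H,g_H)$ is the unique minimizer of a function that does not depend on $H$.

Distinct sets $H$ almost surely give distinct fits, so the $\mathcal P_H$ are disjoint. They all lie in the ball of radius $\sum_i|X_i|$. Therefore

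$$\sum_HE\,\mathrm{vol}(\mathcal P_H)\le Cn^p. \tag{5.5}$$

*Step 3: the volume-weighted law.* Fix $H$ and put $Q=\det(X_H^TN_H)$. For fixed covariates, change variables from $(Y_i)_{i\ne j}$ to $(b,g,r)=(b_H,g_H,(r_i^H)_{i\in\mathcal J})$. By (5.1), the Jacobian is $|Q|$ times a function of the $U_i$.

The set $\mathcal A_H$ depends only on $r$ and lies in a translate of $\ker W_H^T$. Hence $\mathrm{vol}(\mathcal P_H)=|Q|\,\mathrm{vol}_p(\mathcal A_H)$. In the new variables, the density of an observation $i\in H$ is

$$q(X_i|U_i)f(e_i+X_i^Tb|X_i,U_i),\qquad e_i=W_i^Tg-\theta(U_i).$$

Consider the finite measure $\mathrm{vol}(\mathcal P_H)\,dP$. Condition on $(b,g,r)$, with $|b|\le e_0$, and on the $X_i$ with $i\notin H'$. The conditional law of $(X_i)_{i\in H'}$ is then

$$\frac{Q^2\,d\mu}{E_\mu Q^2},\qquad \mu=\bigotimes_{i\in H'}\mu_{U_i,e_i,b}. \tag{5.6}$$

*Step 4: the weight costs only a power of $L$.* The matrix $X_H^TN_H$ depends on each $X_i$ through a term of rank at most one. So $Q$ is affine in each $X_i$ and has total degree at most $p$.

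Let $\check X_i$ be $X_i$ standardized under $\mu$ to have mean zero and identity covariance. Products of at most $p$ coordinates, taken from distinct $\check X_i$, are orthonormal. Their span contains $Q$. By the Cauchy–Schwarz inequality,

$$Q^2\le E_\mu Q^2\cdot\Big(1+\sum_{i\in H'}|\check X_i|^2\Big)^p .$$

The $\check X_i$ have uniformly bounded moments of each order. Hence the probability of $B_H$ under (5.6) is at most $CL^p\mu(B_H)^{1/2}$.

Under $\mu$, the $\bar\phi_i$ are independent, centered and uniformly subexponential. Differences of points of $\mathcal A_H$ lie in the sup-norm unit ball of the $p$-dimensional space $\ker W_H^T$. This ball has a $\frac12$-net of at most $5^p$ points. The supremum of a linear functional over the ball is at most twice its largest absolute value on the net. Bernstein's inequality therefore gives $\mu(B_H)\le Ce^{-c_\epsilon L}$.

By (5.5), the bound (5.4) is at most $Cn^{2p+1}e^{-c_\epsilon L/2}$, which tends to zero by C1. This proves (5.3). □

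The contribution of the other observations is

$$T(v)=n^{-1}\sum_{i\notin\hat H}X_i\{\psi(r_i)-\psi(r_i-X_i^Tv)\}.$$

**5.4. Lemma.** *If $\epsilon_n\to0$ and $nu_n\to\infty$, then $T(v)=Dv+o_p(|v|+u_n)$ uniformly in $|v|\le\epsilon_n$.*

*Proof.* Let $\mathcal F$ be generated by the $\delta_i$, the covariates, $\hat H$, the pilot and the signs of the residuals. The optimality condition in Lemma 5.1 involves the responses outside $\hat H$ only through those signs. Hence, given $\mathcal F$, the $r_i$ with $i\notin\hat H$ are independent.

Let $f_i$ and $F_i$ be the density and distribution function of $\varepsilon_i$ given its covariates. A positive residual has conditional density $f_i(\Delta_i+r)/\{1-F_i(\Delta_i)\}$ on $r>0$. A negative residual has conditional density $f_i(\Delta_i+r)/F_i(\Delta_i)$ on $r<0$.

A Lipschitz density satisfies $f_i^2\le C\min(F_i,1-F_i)$. Since $\varepsilon_i>\Delta_i$ in the first case and $\varepsilon_i<\Delta_i$ in the second, the conditional density is bounded by

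$$h_i=C[F_i(\varepsilon_i)\{1-F_i(\varepsilon_i)\}]^{-1/2}.$$

Here $F_i(\varepsilon_i)$ is uniform and independent of $X_i$. So $A_n=n^{-1}\sum_i(1+|X_i|^3)h_i$ is an average of integrable i.i.d. terms.

By Lemma 5.2, we can choose $t_n\to0$ so that all but $o_p(n)$ indices satisfy $|\Delta_i|\le t_n<|\varepsilon_i|$ and $\epsilon_n|X_i|\le t_n$. For such an index, the conditional mean of the summand of $T(v)$ is

$$X_if_i(0)\Big\{\frac{I(\varepsilon_i>0)(X_i^Tv)_+}{1-\tau}-\frac{I(\varepsilon_i<0)(X_i^Tv)_-}{\tau}\Big\}+O(t_n|X_i|^2|v|).$$

The remaining indices contribute at most $C|v|n^{-1}\sum|X_i|^2h_i$, with the sum taken over those indices. This is $o_p(|v|)$ by uniform integrability. The main term above is positively homogeneous and Lipschitz in $v$. The uniform law of large numbers on the unit sphere therefore gives $E\{T(v)|\mathcal F\}=Dv+o_p(|v|)$ uniformly.

For the fluctuations, fix $\epsilon\in(0,1)$ and put $s_k=2^ku_n$, $k\ge0$. Cover the ball of radius $s_k$ by $C_\epsilon$ balls of radius $\epsilon s_k$. On the small ball with center $v_0$,

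$$|T(v)-T(v_0)|\le n^{-1}\sum_{i\notin\hat H}|X_i|\,I(|r_i-X_i^Tv_0|\le\epsilon s_k|X_i|).$$

The right side has conditional mean at most $2\epsilon s_kA_n$. Both it and $T(v_0)$ have conditional variance at most $CA_ns_k/n$.

By Chebyshev's inequality, all these variables are within $\epsilon s_k$ of their conditional means, except with conditional probability at most $C_\epsilon A_n\sum_k(ns_k)^{-1}\to_p0$. Outside this exceptional event,

$$|T(v)-E\{T(v)|\mathcal F\}|\le C\epsilon(1+A_n)(|v|+u_n)$$

for all $v$. Since $\epsilon$ is arbitrary, the lemma follows. □

**Proof of Theorem 2.1**

*Proof.* By (3.1),

$$S(\tilde\beta)=n^{-1}\sum_{i\in\hat H}(\tau-1-a_i)X_i,\qquad S(\tilde\beta+v)-S(\tilde\beta)=n^{-1}\sum_{i\in\hat H}X_iI(X_i^Tv<0)-T(v).$$

Lemma 5.3 gives the assertions about $S(\tilde\beta)$. It also gives $L^{-1}\sum_{i\in\hat H}X_iI(X_i^Tv<0)\to_p-\zeta(v)$ for each unit vector $v$.

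If $|v-v_0|\le t$, the two summands differ by at most $|X_i|I(|v_0^TX_i|\le t|X_i|)$. The expectation of this function at $X^*$ tends to zero with $t$, because $X^*$ has a density. A finite cover of the sphere makes the convergence uniform. Lemma 5.4 with $u_n=\kappa$ completes the proof. □

Write $\bar\eta=n^{-1}\sum_i\eta_i$ and $\bar\eta^*=n^{-1}\sum_i\eta_i^*$. By (3.1),

$$\bar\eta^*(\tilde\beta+v)=-T(v)-b_\lambda(\tilde\beta+v). \tag{5.7}$$

Let $u_n$ satisfy $nu_n\to\infty$ and $u_n\log n\to0$. Choose $\epsilon_n\to0$ so slowly that $|\tilde\beta-\beta_0|+\max_k\lambda_k+\kappa+u_n=o_p(\epsilon_n)$, and put $\mathcal B=\{\beta:|\beta-\tilde\beta|\le\epsilon_n\}$. With probability tending to one, $\beta_0\in\mathcal B$, and on $\mathcal B$ the first $d$ coordinates of $\beta$ are nonzero while those of $b_\lambda(\beta)$ vanish.

**5.5. Lemma.** *For each fixed $C_0$, we have $R(\beta)=n\|\bar\eta(\beta)\|^2\{1+o_p(1)\}$ uniformly over $\beta\in\mathcal B$ with $|\bar\eta(\beta)|\le C_0u_n$. If $I_n=\inf_{\mathcal B}\|\bar\eta\|=O_p(u_n)$, then*

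$$P(\hat\beta\in\mathcal B)\to1,\qquad \|\bar\eta(\hat\beta)\|=I_n+o_p(u_n).$$

*The same statements hold for the starred quantities.*

*Proof.* By Lagrange duality [14, Chapter 3], $R=2\sup_t\sum_i\log(1+t^T\eta_i)$, over those $t$ for which all arguments are positive. Uniformly in $\beta$, we have $\max_i|\eta_i|=O_p(\log n)$, and $n^{-1}\sum_i|\eta_i|^2\le c_1$ with probability tending to one, for a constant $c_1$.

If $|\bar\eta|\ge C_0u_n$, take $t=C_0u_n\bar\eta/(2c_1|\bar\eta|)$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives

$$R\ge nC_0^2u_n^2/(2c_1). \tag{5.8}$$

On $\mathcal B$, the score of observation $i$ equals $\psi(\varepsilon_i)$ unless $|\varepsilon_i|\le|\Delta_i|+\epsilon_n|X_i|$. This happens for only $o_p(n)$ indices, so $n^{-1}\sum_i\eta_i\eta_i^T\to_pV$ uniformly on $\mathcal B$. For $|t|\le C'u_n$, Taylor's formula gives

$$2\sum_i\log(1+t^T\eta_i)=n[2t^T\bar\eta-\{1+o_p(1)\}t^TVt].$$

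If $|\bar\eta|\le C_0u_n$ and $C'$ is large, this is negative on $|t|=C'u_n$. By concavity the supremum lies inside that ball, which proves the first assertion.

If $I_n=O_p(u_n)$, then $\inf R=O_p(nu_n^2)$, and (5.8) gives $\bar\eta(\hat\beta)=O_p(u_n)$. The function $t\mapsto v^TT(tv)$ is nondecreasing. Hence, by Lemma 5.4, outside $\mathcal B$ we have

$$|\bar\eta|\ge c\epsilon_n-O_p(\kappa)-\sqrt p\max_k\lambda_k\ge c\epsilon_n/2$$

with probability tending to one. So $\hat\beta\in\mathcal B$. The last claim follows from the first assertion, since $1/n=o(nu_n^2)$. The starred case is identical. □

**5.6. Lemma.** *Under C1–C5, $\sqrt n(\tilde\beta-\beta_0)=D^{-1}\xi_n+o_p(1)$, where $\xi_n=n^{-1/2}\sum_iX_i\psi(\varepsilon_i)\to_dN(0,V)$.*

*Proof.* We use the conditional centering of the profiled score, as in [7, 8], together with contiguity. For $z\in\mathbb R^p$, put $\varepsilon_i^z=\varepsilon_i-X_i^Tz/\sqrt n$ and

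$$\mathcal L_n(z)=\min_g\sum_i\rho_\tau\{\theta(U_i)+\varepsilon_i^z-W_i^Tg\}.$$

Let $\alpha(z)$ be a dual solution, chosen by a fixed measurable rule from the pairs $(U_i,\varepsilon_i^z)$. Then $-n^{-1/2}\sum_i\alpha_i(z)X_i$ is a subgradient of the convex function $\mathcal L_n$ at $z$.

By Lemma 5.2, $\alpha_i(0)=\psi(\varepsilon_i)$ for all but $o_p(n)$ indices. Given the $\delta_i$, $U_i$ and $\varepsilon_i$, the $X_i$ are independent and centered, by C4 and C5. Computing the conditional variance shows that, for $z=0$,

$$n^{-1/2}\sum_iX_i\{\alpha_i(z)-\psi(\varepsilon_i^z)\}\to_p0. \tag{5.9}$$

By C5, the regression family $f(e+x^Tb|u)$ is differentiable in quadratic mean. Hence, for fixed $z$, the law of the complete cases $(X_i,U_i,\varepsilon_i^z)$ is contiguous to their law for $z=0$ [15, Chapters 6 and 7]. So (5.9) holds for every fixed $z$.

A mean and variance calculation gives $n^{-1/2}\sum_iX_i\psi(\varepsilon_i^z)=\xi_n-Dz+o_p(1)$. Thus the subgradient is $Dz-\xi_n+o_p(1)$ at each $z$. Bounding the increment of $\mathcal L_n$ along a segment by upper and lower Riemann sums gives

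$$\mathcal L_n(z)-\mathcal L_n(0)=\tfrac12z^TDz-z^T\xi_n+o_p(1).$$

For convex functions, such a pointwise expansion implies that the minimizer is $D^{-1}\xi_n+o_p(1)$ [16]. □

**Proof of Theorem 2.2**

*Proof.* Take $u_n=\kappa$. By Theorem 2.1, $\|\bar\eta(\tilde\beta)\|\le\{c_0\varrho+o_p(1)\}\kappa$. For $v\ne0$,

$$\|Dv+\kappa\zeta(v)\|\ge\frac{v^TDv+\kappa v^T\zeta(v)}{(v^TVv)^{1/2}}\ge c|v|+\kappa\varrho. \tag{5.10}$$

Hence $\|\bar\eta\|\ge\{(1-c_0)\varrho-o_p(1)\}\kappa$ uniformly on $\mathcal B\setminus\{\tilde\beta\}$. Since $1-c_0>c_0$, Lemma 5.5 forces $\hat\beta=\tilde\beta$ with probability tending to one. By Lemma 5.1, this vector has no zero coordinate. □

**Proofs of Theorems 2.3 and 3.1**

*Proof.* For Theorem 2.3, take $u_n=n^{-1/2}+\kappa$ and use Theorem 2.1 and Lemma 5.6. For Theorem 3.1, use (5.7) and Lemma 5.4, and drop the stars from the notation. In both cases, uniformly on $\mathcal B$,

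$$\bar\eta(\beta)=-D(\beta-\beta_0)-b_\lambda(\beta)+o_p(|\beta-\beta_0|)+O_p(u_n).$$

Evaluation at $\beta_0$ gives $I_n=O_p(u_n)$. By Lemma 5.5, $w=\hat\beta-\beta_0$ satisfies

$$Dw+b_\lambda(\hat\beta)=o_p(|w|)+O_p(u_n).$$

On $\mathcal B$ we have $w^Tb_\lambda(\hat\beta)\ge0$. Multiplying by $w^T$ gives $w=O_p(u_n)$, and then $b_\lambda(\hat\beta)=O_p(u_n)$.

In particular, $|\hat\beta_k|\le\lambda_k$ for all $k>d$ with probability tending to one. If one of these coordinates were nonzero, then $|b_\lambda(\hat\beta)|\ge\lambda_k$. This contradicts $\lambda_k/u_n\to_p\infty$. □

**Proof of Theorem 2.4**

*Proof.* Under C6, $X^*$ has the law of $X$, and $D$ and $V$ are multiples of $\Sigma$. Spherical symmetry gives

$$\zeta(v)=\frac m2\,\frac{\Sigma v}{(v^T\Sigma v)^{1/2}},\qquad v\ne0. \tag{5.11}$$

Take $u_n=\kappa$, and put $|x|_\Sigma^2=x^T\Sigma^{-1}x$ and $J(\beta)=|\bar\eta(\beta)|_\Sigma/\kappa$. By Lemma 5.6, $G_n=\sqrt n(\tilde\beta_k)_{k>d}\to_dG$ and $\tilde\beta-\beta_0=o_p(\kappa)$. For $k>d$, we have $\lambda_k=\{\omega+o(1)\}\kappa|G_{nk}|^{-\nu}$.

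Theorem 2.1 gives $J(\beta_0)=m/2+o_p(1)$. By Lemma 5.5,

$$J(\hat\beta)=\inf_{\mathcal B}J+o_p(1)\le m/2+o_p(1). \tag{5.12}$$

For $\beta=\tilde\beta+v\in\mathcal B$, we have $v^Tb_\lambda(\beta)\ge-\sum_{k>d}\lambda_k|\tilde\beta_k|=-o_p(\kappa^2)$. Taking the inner product with $v$ as in (5.10) gives

$$J(\beta)\ge m/2+c|v|/\kappa-o_p(1). \tag{5.13}$$

This holds uniformly over $|v|\ge t\kappa$, for each fixed $t>0$. It also holds uniformly over the points of $\mathcal B$ with correct support, since there $v\ne0$ and $b_\lambda=0$. By (5.12) and (5.13), $\hat\beta-\tilde\beta=o_p(\kappa)$.

Now let $v=w/\sqrt n=o_p(\kappa)$. With probability tending to one, $|\beta_k|\le\lambda_k$ for all $k>d$, so $b_\lambda(\beta)=\{\omega+o(1)\}\kappa s$ with $s=s(G_n,w)$. If $w\ne0$ and $s\ne0$, then Theorem 2.1 and (5.11) give

$$J(\beta)^2=|\zeta(w)+\omega s|_\Sigma^2+o_p(1)=\frac{m^2}4+\omega|s|_\Sigma^2\{\omega-m\Phi(G_n,w)\}+o_p(1). \tag{5.14}$$

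The nonzero values of $|s|_\Sigma$ are bounded away from zero and infinity in probability. With $s_0=s(G_n,0)$, we also have $J(\tilde\beta)=\omega|s_0|_\Sigma+o_p(1)$. Taking $w$ to be a small positive multiple of $-\Sigma^{-1}s_0$ shows that $\Gamma(G_n)\ge1/|s_0|_\Sigma$.

Fix $t>0$, and suppose first that $\omega>m\Gamma(G_n)+t$. Then $J(\tilde\beta)\ge m-o_p(1)$, and (5.14) exceeds $m^2/4$ by an amount bounded away from zero in probability. By (5.12), we must have $s=0$ at $\hat\beta$. Selection is then correct, up to an event of vanishing probability.

Suppose instead that $\omega<m\Gamma(G_n)-t$. Choose $w$ with $m\Phi(G_n,w)>\omega+t/2$. For $k>d$ we have $-w_ks_k\le|G_{nk}|^{1-\nu}$, so this choice forces $w=O_p(1)$. Hence (5.14) applies, and $\inf_{\mathcal B}J$ is below $m/2$ by an amount bounded away from zero in probability. By (5.12) and (5.13), selection is incorrect, up to an event of vanishing probability.

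The function $\Gamma$ is continuous on each open orthant. To see this, substitute $w_k=|G_k|y_k$ for $k>d$ and $w_k=y_k$ for $k\le d$. The possible pairs consisting of the direction $y/|y|$ and the sign pattern of $s$ then do not depend on $G$. Moreover, $\Phi$ is continuous in $G$ uniformly over these pairs. The portmanteau theorem, followed by $t\downarrow0$, gives (2.4).

(i) When $\nu=0$, the Cauchy–Schwarz inequality gives $\Gamma\le1/\min_\sigma|\sigma|_\Sigma$. Conversely, let $\sigma$ attain the minimum. Take $w$ close to $-\Sigma^{-1}\sigma$ with nonzero coordinates, and put $G_k=-w_k+t\sigma_k$ for a small $t>0$. Then $s(G,w)=\sigma$, and $\Phi(G,w)$ is close to $1/|\sigma|_\Sigma$. So for $\omega<\omega^*$, the open set $\{m\Gamma>\omega\}$ is nonempty and has positive probability.

(ii) The function $\Gamma$ is positive and homogeneous of degree $\nu$. For $\nu>0$, the law of $\Gamma(G)$ is therefore atomless and has unbounded support.

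(iii) Let $\mathcal T$ be the support of $s$, $g=\max_k|G_k|$, $A=|s|^2$ and $y=-w^Ts$. We may assume $y>0$. Then

$$y\le\sum_{k\in\mathcal T}|G_k|^{1-\nu}\le g^{1+\nu}A,\qquad A\ge g^{-2-2\nu}\sum_{k\in\mathcal T}G_k^2 .$$

For $k>d$ outside $\mathcal T$, we have $w_k=-G_k$. Hence $|w|^2\ge y^2/A+\sum_{k\notin\mathcal T}G_k^2$, and

$$\Phi^{-2}=\frac{A^2|w|^2}{y^2}\ge A+g^{-2-2\nu}\sum_{k\notin\mathcal T}G_k^2\ge g^{-2-2\nu}|G|^2 .$$

For the reverse inequality, choose $j$ with $|G_j|=g$. Put $w_k=0$ for $k\le d$, $w_j=-(1-t)G_j$, and $w_k=-G_k$ otherwise. As $t\downarrow0$, $\Phi\to g^{1+\nu}/|G|$. □

To verify the second claim of Remark 2.5, take $\nu=0$ in this setting, with $\Lambda_n/(\varrho\kappa)\to c_0>1/2$. With probability bounded away from zero, $\lambda s_0$ attains the maximum that defines $\Lambda_n$. Then $J(\tilde\beta)=c_0m/2+o_p(1)$. An arbitrarily small step in the direction $-\Sigma^{-1}s_0$ gives the smaller value $|1-c_0|m/2+o_p(1)$, so $\hat\beta\neq\tilde\beta$.

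**Proofs of Theorems 2.6 and 3.2**

*Proof.* Take $u_n=n^{-1/2}$. Under the conditions of Theorem 2.6, Theorem 2.1 and Lemma 5.6 give

$$\sqrt n\,\bar\eta(\beta_0)=\xi_n+\ell\zeta(D^{-1}\xi_n)+o_p(1),$$

since $\zeta$ is odd and continuous away from zero. Lemma 5.5 gives the stated limit. By the argument in (5.10), this limit is at least $\ell^2\varrho^2$, so it is not $\chi^2_p$ when $\ell>0$. Under C6, (5.11) gives $\zeta(D^{-1}\xi)=\varrho\,\xi/\|\xi\|$, with the stated value of $\varrho$.

For Theorem 3.2, correct selection follows from Theorem 3.1 and Lemma 5.6. Let $\beta=\beta_0+(t^T,0)^T/\sqrt n$ with $t\in\mathbb R^d$. By (5.7) and Lemmas 5.4 and 5.6, uniformly over such $\beta\in\mathcal B$,

$$\sqrt n\,\bar\eta^*(\beta)=\xi_n-D_1t+o_p(1+|t|).$$

Taking $t=0$ in Lemma 5.5 gives $R^*(\beta_0)\to_d\chi_p^2$. The same lemma shows that the value $\hat t$ corresponding to $\hat\beta^*$ minimizes $\|\xi_n-D_1t\|$ up to $o_p(1)$. Therefore

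$$\hat t=(D_1^TV^{-1}D_1)^{-1}D_1^TV^{-1}\xi_n+o_p(1),$$

which has the stated normal limit. □
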